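\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sign}{sign}

\title{The Tracy--Widom law for plug-in tests on populations of networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two samples of networks can be compared through the extreme eigenvalues of the
standardized difference of their mean adjacency matrices. The main theorem of
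Chen, Zhou and Lin asserts a Tracy--Widom null limit whenever the link
probabilities are estimated with entrywise error $o_p(n^{-2/3})$. We obtain two
results. (1) The assertion is false as stated, so it has no proof at full
strength. For unrestricted estimators the correct exponent is $7/6$, even for
dense networks. (2) For dense networks it is true at the original rate if each
estimator uses only its own sample and the sample sizes are comparable. Neither
condition can be dropped, and a version with relative errors allows sparse
networks. The proof reduces the theorem to one conditional bound on a resolvent,
which follows from the entrywise local semicircle law by two integrations by
parts.
\end{abstract}

\section{Introduction}

In brain imaging and many other fields, each observation is a network on a common
set of $n$ nodes, and one asks whether two groups of observations have the same
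distribution. A natural test subtracts the two mean adjacency matrices and
divides each entry by its standard deviation. Under the null hypothesis this
gives a Wigner matrix $Z$, whose extreme eigenvalues follow the Tracy--Widom law.
The standard deviations are unknown, so the test uses a plug-in matrix $\hat Z$.
The difficulty is to show that the substitution moves the extreme eigenvalues by
$o_p(n^{-2/3})$.

For a single network, \citet{BS} solve the analogous problem in the
Erd\H{o}s--R\'enyi model and \citet{Lei} solves it in stochastic block models.
Their arguments use the blockwise constant form of the error, together with
eigenvector delocalization and eigenvalue counts near the edge. \citet{GL}
introduce the two-sample statistic for one network per group and treat known link
probabilities. \citet[Theorem 2.1]{CZL} state the limit for populations of
networks and for every estimator with entrywise error $o_p(n^{-2/3})$. The later
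work of \citet{CJLZK} uses a trace statistic instead. We know of no other proof
of the general plug-in statement.

That statement is false, and we do not prove it at its stated strength. We give
counterexamples and prove a corrected theorem. The corrected theorem keeps the
rate $n^{-2/3}$ and requires no block, rank or smoothness structure. Each
estimator may be an arbitrary function of its own sample.

The idea is to measure the error against the resolvent $G=(z-Z)^{-1}$ at
$z=2+\ii n^{-2/3}$. Although $\|\hat Z-Z\|$ can be nearly as large as $n^{-1/6}$,
it is enough to show that $\|G(\hat Z-Z)\|\to0$. Write $Z=X+Y$, with one summand
for each sample. The large part of the error is a function of the first sample
plus a function of the second. Each of these two terms can be held fixed while
$G$ is averaged over the other sample. The theorem then follows from the bound
$\|\E(G^*G\mid X)\|=O_p(n^{1/3})$.

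The tools behind this bound are known. The comparison of $\E(G\mid X)$ with a
resolvent of $X$ is the subordination principle of \citet{Voi} and \citet{Bia},
which \citet{Kar} uses for delocalization in sums of random matrices. The
integration by parts is that of \citet{KKP}, applied in the manner of \citet{LS}
and \citet{HKR}. Bounds on $\tr G$ without logarithmic loss are due to
\citet{CMS} and \citet{GNT}. We prove the one case of those bounds that we need.

Section \ref{sec:test} states the theorem, its complements and the
counterexamples. Section \ref{sec:concl} concludes. All proofs are in the
appendix.

\section{Two-sample testing with estimated link probabilities}\label{sec:test}

\subsection{Notation}

The eigenvalues of a real symmetric matrix $B$ are
$\lambda_1(B)\ge\dots\ge\lambda_n(B)$. We write $\|B\|$, $\|B\|_F$ and
$\|B\|_{\max}$ for the operator norm, the Frobenius norm and the largest modulus
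of an entry. The symbols $\circ$, $\preceq$ and $\rightsquigarrow$ denote the
entrywise product, the semidefinite order and convergence in distribution, and
$TW_1$ is the Tracy--Widom law of index 1. Positive constants $c,C$ do not depend
on $n$. For possibly random $r_n\ge0$, the relation $\xi_n=O_p(r_n)$ means that
$|\xi_n|\le K_nr_n$ with probability tending to one, for some tight sequence
$K_n$. An event has \emph{overwhelming probability} if its probability is
$1-O(n^{-D})$ for every fixed $D$.

\subsection{Problem setup and the existing claim}

For $u=1,2$ we observe $m_u$ undirected networks without loops, with link
probability matrix $P_u$ and mean adjacency matrix $\bar A_u$. All edges are
independent, and $m_u$ and $P_u$ may depend on $n$. We work throughout under the
null hypothesis $P_1=P_2=P$. Given symmetric estimates $\hat P_u$ with entries in
$[0,1]$, let $\hat Z$ have zero diagonal and entries
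\begin{equation}
\hat Z_{ij}=\frac{\bar A_{1,ij}-\bar A_{2,ij}}
{\sqrt{(n-1)\big[m_1^{-1}\hat P_{1,ij}(1-\hat P_{1,ij})
+m_2^{-1}\hat P_{2,ij}(1-\hat P_{2,ij})\big]}},\qquad i\ne j.
\end{equation}
Let $Z$ be the same matrix with $P$ in place of both estimates. Theorem 2.1 of
\citet{CZL} asserts that
\begin{equation}\label{eq:abs}
\max_{u,\,i\ne j}|\hat P_{u,ij}-P_{ij}|=o_p(n^{-2/3})
\end{equation}
implies
\begin{equation}\label{eq:TW}
n^{2/3}[\lambda_1(\hat Z)-2]\rightsquigarrow TW_1,\qquad
n^{2/3}[-\lambda_n(\hat Z)-2]\rightsquigarrow TW_1 .
\end{equation}
Their proof rests on the inequality $\|Q\circ Z\|\le\|Q\|_{\max}\|Z\|$, which does
not hold. For a dense network and $Q_{ij}=\sign Z_{ij}$, the left side has order
$\sqrt n$ and the right side tends to $2$.

\subsection{Asymptotic null distribution}

Put $\sigma_{ij}^2=P_{ij}(1-P_{ij})$ and
$\eps_n=\max_{u,\,i\ne j}|\hat P_{u,ij}-P_{ij}|/\sigma_{ij}^2$. We use three
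conditions.
\begin{enumerate}
\item[(C1)] $\min(m_1,m_2)\,\sigma_{ij}^2\ge c$ for all $i\ne j$, and
$\eps_n=o_p(n^{-2/3})$.
\item[(C2)] Each $\hat P_u$ is a function of sample $u$, and possibly of its own
independent random seed.
\item[(C3)] $c\le m_1/m_2\le C$.
\end{enumerate}
If the link probabilities are bounded away from $0$ and $1$, then (C1) is exactly
the original hypothesis \eqref{eq:abs}, for all sample sizes including
$m_1=m_2=1$.

\begin{theorem}[Asymptotic null distribution]\label{thm:main}
Under \textup{(C1)--(C3)},
\[
\lambda_1(\hat Z)-\lambda_1(Z)=O_p(\eps_n),\qquad
\lambda_n(\hat Z)-\lambda_n(Z)=O_p(\eps_n),
\]
and \eqref{eq:TW} holds.
\end{theorem}

Since $\|\hat Z\|=\max\{\lambda_1(\hat Z),-\lambda_n(\hat Z)\}$, a union bound
gives the level of the test.

\begin{corollary}[Type I error]
Let $\tau_{\alpha/2}$ be the upper $\alpha/2$ quantile of $TW_1$. Under
\textup{(C1)--(C3)},
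\[
\limsup_{n\to\infty}\Pb\big(n^{2/3}[\|\hat Z\|-2]\ge\tau_{\alpha/2}\big)\le\alpha .
\]
\end{corollary}

\begin{remark}
The proof imports three random matrix results, stated in Appendix
\ref{app:prelim}. They are edge universality, which \citet{CZL} also use, the
entrywise local semicircle law at one point, and Lata\l a's norm bound. All three
concern centered matrices with independent entries. No isotropic local law and no
result on deformed Wigner matrices is assumed.
\end{remark}

\subsection{Different classes of estimators}

\citet{CZL} consider the sample average, a block model fit and neighborhood
smoothing. All three are computed separately from each sample, so they satisfy
(C2). Their accuracy must still be checked in the model at hand. Two other
classes of estimators need neither (C2) nor (C3).

\begin{proposition}[Unrestricted and pooled estimators]\label{prop:other}
Assume \textup{(C1)}. Then \eqref{eq:TW} holds in each of the following cases.
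\begin{enumerate}
\item[(a)] The estimators are arbitrary and $\eps_n=o_p(n^{-7/6})$.
\item[(b)] Both estimators are functions of the pooled counts
$m_1\bar A_1+m_2\bar A_2$.
\end{enumerate}
\end{proposition}

The next result shows that none of (C1)--(C3) can be removed from Theorem
\ref{thm:main}, even if \eqref{eq:abs} is assumed. It also shows that the
exponent $7/6$ is optimal.

\begin{proposition}[Counterexamples]\label{prop:counter}
Fix $\gamma\in(2/3,7/6)$.
\begin{enumerate}
\item[(a)] The limit \eqref{eq:TW} can fail when \eqref{eq:abs}, \textup{(C2)},
\textup{(C3)} and either one of the two parts of \textup{(C1)} hold.
\item[(b)] Let $P_{ij}=1/4$ for $i\ne j$ and $m_1=m_2=1$. There are estimators
with $\eps_n=O(n^{-\gamma})$ for which $n^{2/3}[\lambda_1(\hat Z)-2]\to\infty$ in
probability.
\item[(c)] For the same $P$ and $m_1=1$, $m_2=n^3$, the conclusion of \textup{(b)}
holds with estimators satisfying \textup{(C2)}.
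\end{enumerate}
\end{proposition}

The estimators in (b) and (c) are artificial, but they meet every hypothesis of
the original claim. With them, the test rejects a true null hypothesis with
probability tending to one.

\section{Conclusion}\label{sec:concl}

An entrywise error of $o_p(n^{-2/3})$ does not by itself preserve the
Tracy--Widom limit, because the error can be aligned with the leading eigenvector
of $Z$. When the samples have comparable sizes, an estimator that sees only one
of them cannot produce this alignment, and the original rate suffices. We have
not determined the best rate for unbalanced samples or the weakest admissible
lower bound on the edge variances.

\appendix

\section{Preliminaries}\label{app:prelim}

Throughout the appendix, $\eta=n^{-2/3}$ and $z=2+\ii\eta$. A \emph{Wigner matrix}
is a real symmetric matrix $W$ with zero diagonal whose upper entries are
independent and centered, have variance $1/(n-1)$, and satisfy
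$\Pb(\sqrt{n-1}\,|W_{ij}|>t)\le\vartheta^{-1}\exp(-t^\vartheta)$ for all $t\ge1$
and a fixed $\vartheta>0$.

\begin{proposition}[\citealp{EYY,LY}]\label{prop:wigner}
Let $W$ be a Wigner matrix.
\begin{enumerate}
\item[(i)] $n^{2/3}[\lambda_1(W)-2]\rightsquigarrow TW_1$.
\item[(ii)] For each fixed $\kappa>0$, $\|(z-W)^{-1}-I\|_{\max}\le n^{-1/3+\kappa}$
with overwhelming probability.
\end{enumerate}
\end{proposition}

Part (i) is Theorem 2.4 of \citet{EYY}, with Theorem 1.2 of \citet{LY} supplying
the Gaussian case with zero diagonal. Part (ii) is Theorem 2.1 of \citet{EYY} at
the point $z$, where the Stieltjes transform of the semicircle law is
$-1+O(n^{-1/3})$. Their assumptions (A)--(C) hold because the variance matrix is
stochastic, has entries $O(1/n)$, and has all but one eigenvalue equal to
$-1/(n-1)$.

\begin{proposition}[\citealp{Lat}]\label{prop:latala}
If $B$ is symmetric with independent centered entries on and above the diagonal,
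then
\[
\E\|B\|\le C\max_i\Big(\sum_j\E B_{ij}^2\Big)^{1/2}
+C\Big(\sum_{i,j}\E B_{ij}^4\Big)^{1/4}.
\]
\end{proposition}

This is Lata\l a's inequality applied to the two triangular halves of $B$. We
also need a relative form of Weyl's inequality, of the type found in \citet{VS}.

\begin{lemma}[Relative perturbation]\label{lem:weyl}
Let $H,E$ be real symmetric and suppose that $\theta=\|(z-H)^{-1}E\|\le1$. Then
\[
|\lambda_1(H+E)-\lambda_1(H)|\le\theta\,|z-\lambda_1(H)|.
\]
\end{lemma}

\begin{proof}
We have $E=(z-H)K$ with $\|K\|=\theta$, so $E^2=EE^*\preceq\theta^2|z-H|^2$. The
square root is operator monotone, so $\pm E\preceq|E|\preceq\theta|z-H|$. Thus
$H+E$ lies between $H-\theta|z-H|$ and $H+\theta|z-H|$. The claim follows because
both functions $t\mapsto t\pm\theta|z-t|$ are nondecreasing.
\end{proof}

Finally, the spectral theorem gives the Ward identity: for real symmetric $H$ and
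real $x$,
\begin{equation}\label{eq:ward}
\eta\,\|(z-H)^{-1}x\|^2=-\im\, x^T(z-H)^{-1}x .
\end{equation}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Let $a=m_2/(m_1+m_2)$, $b=1-a$ and
$d_{ij}=\sigma_{ij}\sqrt{(n-1)(m_1^{-1}+m_2^{-1})}$. Then $Z=X+Y$, where $X$ and
$Y$ are independent, have zero diagonals, and are given by
\[
X_{ij}=(\bar A_{1,ij}-P_{ij})/d_{ij},\qquad Y_{ij}=(P_{ij}-\bar A_{2,ij})/d_{ij}.
\]
The matrices $Z$, $X/\sqrt a$ and $Y/\sqrt b$ are Wigner matrices. Indeed, each
off-diagonal entry times $\sqrt{n-1}$ is a sum of independent centered terms with
total variance $1$. By (C1) these terms are bounded by $c^{-1/2}$, so Bernstein's
inequality gives the tail condition.

Put $G=(z-Z)^{-1}$. The following lemma does not involve the estimators. It is
proved in Appendix \ref{app:key}.

\begin{lemma}[Conditional resolvent bound]\label{lem:key}
If $a,b\ge c$, then $\|\E(G^*G\mid X)\|=O_p(n^{1/3})$, and likewise with $Y$ in
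place of $X$.
\end{lemma}

Let $U$ have zero diagonal and entries
$U_{ij}=\hat P_{1,ij}(1-\hat P_{1,ij})/\sigma_{ij}^2-1$, and define $V$ in the
same way from $\hat P_2$. Then $\|U\|_{\max},\|V\|_{\max}\le\eps_n$ and
\begin{equation}\label{eq:ratio}
\hat Z_{ij}=(1+aU_{ij}+bV_{ij})^{-1/2}Z_{ij}.
\end{equation}
Since $\E\|Z\|_F^2=n$, Taylor's formula gives, on the event $\eps_n\le1/2$,
\[
\hat Z-Z=-\tfrac12(aU+bV)\circ(X+Y)+R,\qquad
\|R\|\le C\eps_n^2\|Z\|_F=O_p(\eps_n).
\]

Condition on $(X,U)$. By (C2), this leaves the law of $Y$ unchanged. Proposition
\ref{prop:latala} gives $\E(\|U\circ Y\|\mid X,U)\le C\|U\|_{\max}$. Applying
Lemma \ref{lem:key} to the columns of $U\circ X$ gives
\[
\E\big(\|G(U\circ X)\|_F^2\mid X,U\big)
\le\|\E(G^*G\mid X)\|\;\|U\|_{\max}^2\|X\|_F^2
=O_p\big(n^{4/3}\|U\|_{\max}^2\big).
\]
By the conditional Markov inequality and $\|G\|\le n^{2/3}$, both
$\|G(U\circ Y)\|$ and $\|G(U\circ X)\|$ are $O_p(n^{2/3}\eps_n)$. Conditioning on
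$(Y,V)$ treats the two terms containing $V$ in the same way. Hence
\[
\|G(\hat Z-Z)\|=O_p(n^{2/3}\eps_n)=o_p(1).
\]
Proposition \ref{prop:wigner}(i) gives $|z-\lambda_1(Z)|=O_p(n^{-2/3})$, so Lemma
\ref{lem:weyl} yields $\lambda_1(\hat Z)-\lambda_1(Z)=O_p(\eps_n)$. The first
limit in \eqref{eq:TW} follows from Proposition \ref{prop:wigner}(i) and
Slutsky's theorem. Exchanging the two samples changes the signs of $Z$ and
$\hat Z$, which proves the claims for $\lambda_n$. \qed

\section{Proof of Lemma \ref{lem:key}}\label{app:key}

Put $g=n^{-1}\tr G$ and $h=n^{1/3}(g-1)$. We integrate by parts once to bound $h$,
and once more to compare $G$ with $(z-bg-X)^{-1}$.

\paragraph{Integration by parts.}
Fix $i\ne j$. Let $\zeta$ be $Z_{ij}$, or let it be $Y_{ij}$ with $X$ held fixed.
Write $\partial$ for the derivative in this symmetric pair of entries, so that
$\partial G=G\Delta G$ with $\Delta=e_ie_j^T+e_je_i^T$. Let $f$ be a function of
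the matrix such that $f$, $\partial f$ and $\partial^2f$ are bounded by a fixed
power of $n$. Let $f^\sharp$ be the supremum of $|\partial^2f|$ as $\zeta$ is
moved over $[-n^{-1/3},n^{-1/3}]$. Then $f^\sharp$ is independent of $\zeta$, and
$\zeta$ lies in this interval with overwhelming probability. Expanding $f$ and
$\partial f$ at $\zeta=0$ therefore gives
\begin{equation}\label{eq:ibp}
\E\,\zeta f=\E\zeta^2\;\E\,\partial f+O\big(n^{-3/2}\E f^\sharp+n^{-10}\big).
\end{equation}

Let $\Omega$ be the event that $\|G-I\|_{\max}\le n^{-1/6}$ and
$\|Y\|_{\max},\|Z\|_{\max}\le n^{-1/3}$. It has overwhelming probability by
Proposition \ref{prop:wigner}(ii). The functions to which we apply \eqref{eq:ibp}
are everywhere $O(n^{10})$, as are their first two derivatives. The complement of
$\Omega$ is thus negligible, and we make all pointwise estimates on $\Omega$.

Moving $\zeta$ as above replaces $G$ by a matrix $\tilde G$ satisfying
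$\tilde G=G+t\tilde G\Delta G$ with $|t|\le2n^{-1/3}$. For large $n$ this identity
gives $\|\tilde G\|_{\max}\le3$, and then, for every vector $x$,
\begin{equation}\label{eq:move}
\|\tilde G-G\|_{\max}\le Cn^{-1/3},\qquad
|(\tilde Gx)_i|+|(\tilde Gx)_j|\le2\big(|(Gx)_i|+|(Gx)_j|\big).
\end{equation}
By \eqref{eq:ward},
$\|\tilde G^2\|_{\max}\le\max_k\|\tilde Ge_k\|^2\le Cn^{-1/6}/\eta=Cn^{1/2}$.
Consequently, throughout the move,
\begin{equation}\label{eq:dg}
\partial g=\tfrac2n(G^2)_{ij}=O(n^{-1/2}),\qquad
\partial^2g=\tfrac2n\tr(G^2\Delta G\Delta)=O(n^{-1/2}).
\end{equation}

\paragraph{Step 1: $\E|h|^4\le C$.}
We have $zg-1=n^{-1}\sum_{i\ne j}Z_{ij}G_{ij}$. Apply \eqref{eq:ibp} with
$\zeta=Z_{ij}$ and $f=G_{ij}\bar h^2$. Here
\[
\partial G_{ij}=G_{ii}G_{jj}+G_{ij}^2,\qquad
\partial^2G_{ij}=6G_{ii}G_{jj}G_{ij}+2G_{ij}^3 .
\]
By \eqref{eq:move} and \eqref{eq:dg}, each of $G_{ij}$, $\partial^2G_{ij}$,
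$\partial h$ and $\partial^2h$ is $O(n^{-1/6})$ throughout the move, and $h$
changes by $O(1)$. Hence $f^\sharp\le Cn^{-1/6}(1+|h|^2)$, and
\[
\E(zg-1)\bar h^2=\frac1{n(n-1)}\sum_{i\ne j}
\E\big[G_{ii}G_{jj}\bar h^2+G_{ij}^2\bar h^2+2G_{ij}\bar h\,\partial\bar h\big]
+O\big(\eta(1+\E|h|^2)\big).
\]
The average of $G_{ii}G_{jj}$ over $i\ne j$ is $g^2+O(1/n)$. For the other two
terms, \eqref{eq:ward} and $\partial h=2\eta(G^2)_{ij}$ give
\[
\|G\|_F^2\le n^2\eta|h|,\qquad
\sum_{i\ne j}|G_{ij}|\,|\partial h|\le2\eta\|G\|_F\|G^2\|_F\le2\|G\|_F^2 .
\]
Therefore $|\E(g^2-zg+1)\bar h^2|\le C\eta(1+\E|h|^3)$. Since
$g^2-zg+1=\eta(h^2-\ii g)$ and $|g|\le1+|h|$, we obtain
$\E|h|^4\le C(1+\E|h|^3)$. H\"older's inequality completes the step.

\paragraph{Step 2: comparison with a resolvent of $X$.}
The number $\delta=2-b-2\sqrt a=(1-\sqrt a)^2$ is bounded away from zero because
$b\ge c$. By Proposition \ref{prop:wigner}(i) and Markov's inequality, with
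probability tending to one,
\[
\lambda_1(X)\le2\sqrt a+\delta/2,\qquad \Pb(\Omega^c\mid X)\le n^{-100}.
\]
Fix such an $X$ and write $\E_Y$ for expectation over $Y$. Put
$S=\|\E_YG^*G\|$. Since $G^*G=|z-Z|^{-2}$ is real, there is a real unit vector
$x$, depending only on $X$, with $\E_Y\|Gx\|^2=S$. Define
\[
M=(z-bg-X)^{-1},\qquad M_0=(2-b-X)^{-1}.
\]
The matrix $M_0$ is real and $\|M_0\|\le2/\delta$. Since $\im g<0$, we always have
$\|M\|\le1/\eta$. On $\Omega$, and throughout any move,
\begin{equation}\label{eq:M}
\|M-M_0\|\le C(\eta+|g-1|)\le Cn^{-1/6}.
\end{equation}
Put $y=Mx$ and $w=Gx$. The resolvent identity $G-M=M(Y-bg)G$ and the symmetry of
$M$ give
\begin{equation}\label{eq:sub}
x^T(G-M)x=\sum_{i\ne j}Y_{ij}\,y_iw_j-bg\,y^Tw .
\end{equation}

Apply \eqref{eq:ibp} with $\zeta=Y_{ij}$ and $f=f_{ij}=y_iw_j$. We have
$\partial w=G\Delta w$ and $\partial y=b(\partial g)My$. By \eqref{eq:dg} and
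\eqref{eq:M}, the vectors $\partial y$ and $\partial^2y$ have norm $O(n^{-1/2})$
throughout the move. By \eqref{eq:move}, the coordinate $w_j$ and its first two
derivatives stay bounded by $C(|w_i|+|w_j|)$. Hence
\[
\sum_{i\ne j}f_{ij}^\sharp
\le C\sum_{i,j}(|y_i|+n^{-1/2})(|w_i|+|w_j|)\le Cn\|w\| .
\]
For the first derivatives, \eqref{eq:dg} and the Cauchy--Schwarz inequality give
\begin{align*}
\sum_{i\ne j}\partial f_{ij}
&=\sum_{i\ne j}\big[y_iw_iG_{jj}+y_iG_{ij}w_j+b(\partial g)(My)_iw_j\big]\\
&=(n-1)g\,y^Tw+y^TGw+O(\sqrt n\,\|w\|).
\end{align*}
After multiplication by $\E Y_{ij}^2=b/(n-1)$, the first term cancels the last
term of \eqref{eq:sub}. For the second term, \eqref{eq:M} and $\|G\|\le n^{2/3}$
give
\[
|y^TGw|\le\|Gy\|\,\|w\|\le\big(\|GM_0x\|+C\sqrt n\big)\|w\| .
\]
The vector $M_0x$ does not depend on $Y$, so $\E_Y\|GM_0x\|^2\le CS$. Altogether,
\[
|\E_Y\,x^T(G-M)x|\le C\big(S/n+\sqrt{S/n}+1/n\big).
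\]

Now take imaginary parts. By \eqref{eq:ward}, $-\im\E_Y\,x^TGx=\eta S$. Since
$M_0$ is real, \eqref{eq:M} gives $|\im x^TMx|\le C(\eta+|g-1|)$ on $\Omega$.
Multiplying by $n^{1/3}$ and writing $s=n^{-1/3}S$, we find
\[
s\le C\big(1+\E_Y|h|+n^{-1/3}s+\sqrt s\big).
\]
For large $n$ this implies $s\le C(1+\E_Y|h|)$, which is $O_p(1)$ by Step 1. The
same argument applies with $X$ and $Y$ exchanged. \qed

\section{Proof of Proposition \ref{prop:other}}

By \eqref{eq:ratio}, $\hat Z-Z=Q\circ Z$, where $\|Q\|_{\max}\le C\eps_n$ when
$\eps_n\le1/2$. By Weyl's inequality and Proposition \ref{prop:wigner}(i) for
$\pm Z$, it suffices to show that $\|Q\circ Z\|=o_p(n^{-2/3})$. In case (a), this
follows from $\|Q\circ Z\|\le C\eps_n\|Z\|_F=O_p(\sqrt n\,\eps_n)$.

In case (b), condition on the matrix $N$ of pooled counts. Then $Q$ is fixed, and
the upper entries of $Z$ are independent and, by exchangeability, centered. Each
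sum $\sum_j\E(Z_{ij}^2\mid N)$ has independent terms, mean $1$ and variance
$O(1/n)$. By Chebyshev's inequality and a union bound, the largest of these sums
is $O_p(1)$. The sum $\sum_{i,j}\E(Z_{ij}^4\mid N)$ has bounded mean. Proposition
\ref{prop:latala} now gives $\|Q\circ Z\|=O_p(\eps_n)$. \qed

\section{Proof of Proposition \ref{prop:counter}}

For (a), first take $m_1=m_2=1$ and $\hat P_{u,ij}=P_{ij}=n^{-3}$. Then
$\eps_n=0$, but with probability tending to one both networks are empty and
$\hat Z=0$. Next take $m_1=m_2=n$, $P_{ij}=n^{-1/2}$ and
$\hat P_{u,ij}=P_{ij}+n^{-1}$. The variance bound in (C1) holds, as does
\eqref{eq:abs}, but $\hat Z=[1-(\tfrac12+o(1))n^{-1/2}]Z$. In both examples
$n^{2/3}[\lambda_1(\hat Z)-2]\to-\infty$ in probability.

We prove (b) and (c) together, in the notation of Appendix \ref{app:main}. Let
$H=Z$ in (b) and $H=X/\sqrt a$ in (c). In both cases $H$ is a Wigner matrix and
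$\|Z-H\|_F=O_p(1/n)$, since in (c) we have $\E\|Z-H\|_F^2\le2nb\le2n^{-2}$. Let $v$
be a unit eigenvector of $H$ for $\lambda_1(H)$, and put
\[
\rho=n^{-\gamma},\qquad \Sigma_{ij}=\sign(H_{ij}v_iv_j).
\]
Take $\hat P_2=P$, and choose $\hat P_{1,ij}\in(0,1/2)$ so that
$1+aU_{ij}=(1+\rho\Sigma_{ij})^{-2}$. We have $a\ge1/2$, and $t(1-t)$ has nonzero
derivative at $1/4$. So this choice is possible for large $n$, and
$\eps_n=O(\rho)$. In (c), $\hat P_1$ depends only on the first sample.

By \eqref{eq:ratio}, $\hat Z=Z+\rho\,\Sigma\circ Z$. Therefore
\begin{equation}\label{eq:lower}
\lambda_1(\hat Z)\ge v^T\hat Zv
=\lambda_1(H)+\rho\sum_{i\ne j}|H_{ij}||v_i||v_j|+O_p(1/n).
\end{equation}
For $i\ne j$ we have $\E|H_{ij}|=\mu/\sqrt{n-1}$ with a constant $\mu>0$. The
matrix with entries $|H_{ij}|-\E|H_{ij}|$ has norm $O_p(1)$ by Proposition
\ref{prop:latala}. The sum in \eqref{eq:lower} thus equals
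\[
\frac{\mu}{\sqrt{n-1}}\Big[\Big(\sum_i|v_i|\Big)^2-1\Big]+O_p(1).
\]
Fix $\kappa>0$ with $2\kappa<7/6-\gamma$. Proposition \ref{prop:wigner} and
\eqref{eq:ward} give
\[
\max_iv_i^2\le|z-\lambda_1(H)|^2\max_i\|(z-H)^{-1}e_i\|^2=O_p(n^{-1+\kappa}).
\]
Since $\sum_i|v_i|\ge1/\max_i|v_i|$, the sum in \eqref{eq:lower} exceeds
$n^{1/2-2\kappa}$ with probability tending to one. On that event,
\[
n^{2/3}[\lambda_1(\hat Z)-2]\ge n^{7/6-\gamma-2\kappa}-O_p(1),
\]
and the right side tends to infinity in probability. \qed

\end{document}
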